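# A LOWER BOUND ON THE ERROR PROBABILITY FOR BOUNDED LIKELIHOOD RATIOS AND ARBITRARY PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $m$ distributions with prescribed bounds on their pairwise likelihood ratios, we prove a lower bound on the classification error which holds for every prior. It contains Rukhin's inequality and its linear programming extension, and it can exceed the latter by an unbounded factor. The new bound is the best possible one for $m\le3$. When the matrix of bounding constants is diagonally dominant, it is within a factor 2 of the best possible one for all $m$, and so is a simpler explicit bound. For an arbitrary matrix, the bound can be achieved once the ratio constraints are relaxed by a factor 2. Neither factor can be reduced.

*Key words and phrases.* Bayes risk, classification, likelihood ratios, metric differential privacy, partition of unity.

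## 1. Introduction

Suppose that an observation has one of the distributions $P_1,\dots,P_m$, $m\ge2$, with densities $p_1,\dots,p_m$ and prior probabilities $w=(w_1,\dots,w_m)^{\mathrm T}$. A classification rule $\delta$, possibly randomized, has error probability
$$\rho(\delta)=\sum_i w_iP_i(\delta\ne i).$$
We ask how small $\rho(\delta)$ can be if
$$p_k\ge b_{ki}\,p_i\quad\text{a.e.},\qquad i,k=1,\dots,m. \tag{1.1}$$
Throughout, the matrix $B=(b_{ik})$ satisfies
$$b_{ii}=1,\qquad 0\le b_{ik}\le1,\qquad b_{ik}b_{kj}\le b_{ij}. \tag{1.2}$$
This is no restriction, since the largest constants in (1.1) have these properties. Zeros are allowed in $B$ and in $w$. Let $R=R(B,w)$ be the infimum of $\rho(\delta)$ over all families satisfying (1.1) and all rules. Thus $R$ is the best lower bound that depends only on $B$ and $w$.

Put $e=(1,\dots,1)^{\mathrm T}$. Rukhin [8, Theorem 3.1] proved that, for invertible $B$,
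$$R\ge1-\langle B^{-1}e,w\rangle\qquad\text{if }(B^{\mathrm T})^{-1}w\ge0. \tag{1.3}$$
For other priors his argument gives
$$R\ge\Lambda_0=1-\max\{\langle w,z\rangle: z\ge0,\ Bz\le e\}. \tag{1.4}$$

For symmetric $B$, condition (1.1) is now known as metric differential privacy [4]. In that setting ElSalamouny, Chatzikokolakis, and Palamidessi [6] obtained (1.3) and showed that it is attained if also $B^{-1}e\ge0$. The number $R$ itself is the value of a linear program with $m^2$ unknowns (see [2, 7]). For two-valued decisions, Torkamani et al. [9] found optimal mechanisms by propagating the constraints on an event and on its complement. For many-valued decisions, the minimax bound of Asi and Duchi [1] is matched by their construction when $b_{ik}$ is replaced by $b_{ik}^2$. The extension theorem of [3] has the same loss.

We show that $\Lambda_0$ may be of the order of $R^2$ even for three hypotheses, and we replace it by a bound $\Lambda\ge\Lambda_0$ which still involves only $m$ unknowns and $m$ convex constraints. We also give an explicit quantity $H$, a sum of $m$ one-dimensional minima, with $\Lambda\ge H/2$. The following statements hold for every prior.

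- If $m\le3$, then $R=\Lambda$.
- If $B$ is diagonally dominant, i.e., $\sum_{l\ne k}b_{kl}\le1$ for all $k$, then $H/2\le\Lambda\le R\le H$.
- For any $B$, an error probability at most $\Lambda$ is possible under (1.1) with the constants $b_{ki}/2$.
- For symmetric $B$ and any $\varepsilon>0$, an error probability at most $2^{3+8/\varepsilon}\Lambda$ is possible with the constants $b_{ki}^{1+\varepsilon}$.

Some relaxation is needed in the last two statements, because $R/\Lambda$ is unbounded even over symmetric matrices. The constructions are prepared in §2. The theorems are proved in §3, together with examples showing that the factors 2, the dominance threshold, and the exponential dependence on $1/\varepsilon$ cannot be improved.

## 2. Envelopes and partitions of unity

This section contains two propositions which produce families with small error probability.

Let $K$ be the cone of nonnegative functions $f$ on $\{1,\dots,m\}$ such that $f(k)\ge b_{kl}f(l)$ for all $k,l$. It contains the nonnegative constants and the columns of $B$, and it is closed under sums, maxima, and minima. For a nonnegative function $a$, the *envelope*
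$$\hat a(k)=\max_l b_{kl}\,a(l)$$
is the least element of $K$ which dominates $a$.

Call $q_1,\dots,q_m\in K$ a *partition* if $\sum_jq_j=1$. Under (1.1) every rule gives a partition $q_j(k)=P_k(\delta=j)$. Conversely, a partition gives a family $p_k(j)=q_j(k)$ on $\{1,\dots,m\}$ satisfying (1.1), together with the rule $\delta(j)=j$. Hence
$$R=\min\sum_jw_j\,(1-q_j(j)), \tag{2.1}$$
where the minimum is over all partitions.

If $B$ is the matrix of largest constants of some family, as in [8], then $R$ is also the infimum over the families whose largest constants are exactly $B$. To see this, mix an optimal family with a small multiple of the given one, placed on a disjoint sample space.

**Proposition 2.1.** *Let $a_1,\dots,a_m$ be nonnegative functions with sum 1. There are $g_j\in K$, $g_j\le\hat a_j$, whose sum $T$ satisfies $T\ge1$, and such that whenever $T(k)>1$,*
$$g_j(k)\le\max_{l\ne k}b_{kl}\,a_j(l)\quad\text{for all }j. \tag{2.2}$$

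*Proof.* For $t\in[0,1]^m$ put
$$g_j^t(k)=\max_lb_{kl}\,t_l\,a_j(l),\qquad T^t=\sum_jg^t_j.$$
Then $g_j^t\in K$ and $g^t_j\le\hat a_j$. By Brouwer's theorem, the continuous map of the cube into itself given by
$$t_k\mapsto\min\{1,\max\{0,\ t_k+1-T^t(k)\}\}$$
has a fixed point $t$. Take $g_j=g_j^t$.

If $T(k)<1$, then $t_k=1$, so $T(k)\ge\sum_ja_j(k)=1$, a contradiction. If $T(k)>1$, then $t_k=0$, which gives (2.2). □

For symmetric matrices, an exact partition is available under a separation condition.

**Proposition 2.2.** *Let $B$ be symmetric and let $A_1,\dots,A_m$ be disjoint, possibly empty, sets of indices. Let $f_j$ and $g_j$ be the envelopes of the indicators of $A_j$ and of its complement. If*
$$\sum_jf_j(k)-\max_jf_j(k)\le\tfrac18\quad\text{for all }k, \tag{2.3}$$
*then there is a partition such that $1-q_j\le g_j+\sum_{i\ne j}f_i$ for all $j$.*

*Proof.* Let $\chi(t)=t/(1+t)$. This function is increasing, and $\chi(bt)\ge b\chi(t)$ for $0\le b\le1$. Hence $\chi(f_j)\in K$. Define
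$$G_j=g_j+\sum_{i\ne j}\chi(f_i)\in K,\qquad W=1-\sum_j\chi(f_j),$$
$$q_j=\max\{\chi(f_j),\,1-G_j\},\qquad q_0=\min\{W,g_1,\dots,g_m\}.$$
Since $1-q_j\le G_j$, the required inequality holds. It suffices to show that $q_0,\dots,q_m$ have sum 1 and belong to $K$, for then $q_0$ may be added to $q_1$.

If $k\notin A_j$, then $g_j(k)=1$ and $q_j(k)=\chi(f_j(k))$. So the sum is 1 at a point lying in none of the sets. If $k\in A_j$, put $E=\sum_{i\ne j}\chi(f_i(k))$. Then
$$q_0(k)=\min\{\tfrac12-E,\ g_j(k)\},\qquad q_j(k)=\max\{\tfrac12,\ 1-E-g_j(k)\}=1-E-q_0(k),$$
and the sum is again 1.

Next fix $k$ and consider $\psi(t)=t\,[1-\sum_j\chi(tf_j(k))]$ on $[0,1]$. We have
$$\psi'(t)=1-\sum_j\big[1-(1+tf_j(k))^{-2}\big].$$
The term with the largest $f_j(k)$ is at most $3/4$, and each other term is at most $2f_j(k)$. Thus $\psi'\ge0$ by (2.3), and $W(k)=\psi(1)\ge0$. By symmetry $f_j(l)\ge b_{kl}f_j(k)$, so that
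$$W(k)=\psi(1)\ge\psi(b_{kl})\ge b_{kl}W(l).$$
Therefore $W\in K$ and $q_0\in K$.

Finally let $j\ge1$, $b=b_{kl}>0$, and $G=G_j(l)$. As $q_j(k)\ge b\chi(f_j(l))$, it remains to prove that $q_j(k)\ge b(1-G)$. This is trivial unless $l\in A_j$, in which case $f_j(k)\ge b$. If $G\ge\chi(b)$, then
$$b(1-G)\le\chi(b)\le q_j(k).$$
If $G<\chi(b)$, we use $G_j(k)\le G/b$, which follows from symmetry, and obtain
$$q_j(k)-b(1-G)\ge1-\frac Gb-b(1-G)=(1-b)\Big(1-\frac{G}{\chi(b)}\Big)\ge0.\qquad\square$$

## 3. Main result

For $0\le t\le1$ let $\xi_{j,t}(l)=1-t/b_{jl}$ if $b_{jl}>t$, and $\xi_{j,t}(l)=0$ otherwise. Denote the envelope of this function by
$$\varphi_{kj}(t)=\max_l\,b_{kl}\,\xi_{j,t}(l).$$
Each $\varphi_{kj}$ is convex, piecewise linear, and nonincreasing, with $\varphi_{kj}(1)=0$. The definitions give
$$b_{jl}(1-\xi_{j,t}(l))\le t,\qquad\varphi_{jj}(t)=1-t,\qquad\varphi_{kj}(t)\ge\max\{b_{kj}(1-t),\ \xi_{j,t}(k)\}. \tag{3.1}$$

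Let $C$ be the set of $u\in[0,1]^m$ satisfying
$$\sum_j\varphi_{kj}(u_j)\le1,\qquad k=1,\dots,m, \tag{3.2}$$
and put
$$\Lambda=\Lambda(B,w)=\min_{u\in C}\langle w,u\rangle.$$
The explicit quantity announced in §1 is
$$H=\sum_j\min_{0\le t\le1}h_j(t),\qquad h_j(t)=w_jt+\sum_{k\ne j}w_k\varphi_{kj}(t).$$

**Theorem 3.1.** *Under (1.1), the errors $u_j=P_j(\delta\ne j)$ of any rule satisfy (3.2). For every prior,*
$$R\ge\Lambda\ge\max\{\Lambda_0,\ H/2\}. \tag{3.3}$$
*If $m\le3$, then $R=\Lambda$.*

*Proof.* Let $q_j(k)=P_k(\delta=j)$. As in [9], we apply (1.1) both to an event and to its complement. The event $\{\delta\ne j\}$ gives $u_j\ge b_{jl}(1-q_j(l))$, so $q_j\ge\xi_{j,u_j}$. Since $q_j\in K$, it follows that $q_j(k)\ge\varphi_{kj}(u_j)$. Summing over $j$ proves (3.2), and hence $R\ge\Lambda$.

If $u\in C$, then $B(e-u)\le e$ by (3.1). Thus $\Lambda\ge\Lambda_0$. For any $u\in[0,1]^m$,
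$$\sum_jh_j(u_j)=\langle w,v\rangle,\qquad\text{where }\ v_k=u_k+\sum_{j\ne k}\varphi_{kj}(u_j). \tag{3.4}$$
Condition (3.2) says exactly that $v\le2u$. Thus $H\le2\Lambda$.

Now let $m\le3$, $u\in C$, $z=e-u$, and $f_j(k)=\varphi_{kj}(u_j)$. We need a partition with $q_j(j)\ge z_j$. If $\sum z_j\le1$, constant functions will do, so assume $\sum z_j>1$.

The sums $T=\sum_jq_j$ with $q_j\in K$, $q_j\le1$, and $q_j(j)\ge z_j$ form a compact convex set. By the separation theorem, this set contains $e$ provided that for each vector $y$ it contains some $T$ with $\langle y,T-e\rangle\le0$.

If $y\ge0$, take $q_j=f_j$. If $y_i\le0$ for all $i$ other than some $k$, choose a probability vector $c$ with $c_j\ge f_j(k)$ and take $q_j=\max\{f_j,c_j\}$. Then $T\ge1$ and $T(k)=1$, as required.

In the remaining case $m=3$ and, after relabeling, $y_1,y_2>0>y_3$. Since $f_1(3)+f_2(3)\le u_3<z_1+z_2$, there are $c_1,c_2$ with
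$$c_1+c_2=u_3,\qquad f_j(3)\le c_j\le\max\{f_j(3),z_j\}.$$
Here $b_{j3}c_j\le z_j$, because $b_{j3}f_j(3)\le f_j(j)=z_j$. Put $c_3=z_3$ and $q_j(k)=\max\{b_{kj}z_j,\ b_{k3}c_j\}$. Then $T(3)=1$ and
$$T(1)=\max\{(Bz)_1,\ z_1+b_{13}(1-c_1)\}\le1,$$
by (3.1) and the inequality $c_1\ge\xi_{1,u_1}(3)$. In the same way $T(2)\le1$. □

Theorem 3.1 contains (1.3). Indeed, if $y=(B^{\mathrm T})^{-1}w\ge0$ and $Bz\le e$, then
$$\langle w,z\rangle=\langle y,Bz\rangle\le\langle y,e\rangle=\langle B^{-1}e,w\rangle.$$

To see the size of the gain over (1.4), take three Laplace densities centered at $-t,t,0$. Then $B$ is symmetric, with $b_{13}=b_{23}=b=\exp(-t)$ and $b_{12}=b^2$. Let $w=(\frac12,\frac12,0)^{\mathrm T}$. The vector $z=(1,1,0)^{\mathrm T}/(1+b^2)$ is feasible in (1.4), while (3.2) at $k=3$ gives $u_1+u_2\ge b$. Therefore
$$\Lambda_0\le b^2,\qquad\Lambda\ge b/2 .$$
By continuity in $w$, the ratio $\Lambda/\Lambda_0$ is unbounded over positive priors as well.

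The gain can also be large for the uniform prior. Suppose that $b_{im}=b\in(0,1)$ for $i<m$ and that all other off-diagonal entries vanish. The choice $z=(1,\dots,1,0)^{\mathrm T}$ shows that $\Lambda_0\le1/m$. On the other hand, (3.2) at $k=m$ gives $\Lambda\ge b(1-1/m)$.

We turn to the accuracy of (3.3) for general $m$. Let $s$ be the number of positive prior probabilities, and put
$$r_k=\sum_{l\ne k}b_{kl},\qquad\beta_k=\max_{l\ne k}b_{kl},\qquad\kappa_k=\min\{1+\beta_k,\ \max(1,r_k)\}.$$

**Theorem 3.2.** *Let $w$ be any prior.*

(a) *If $r_k\le1$ for all $k$, then*
$$H/2\le\Lambda\le R\le(1-1/s)H\le(2-2/s)\Lambda.$$

(b) *For any $B$, there are a family with $p_k\ge b_{ki}p_i/\kappa_k$ for all $i,k$ and a rule with $\rho(\delta)\le(2-2/s)\Lambda$.*

(c) *For any $B$ and any $u\in C$, there are a family with $p_k\ge b_{ki}p_i/2$ for all $i,k$ and a rule with $P_k(\delta\ne k)\le u_k$ for all $k$. In particular, one can have $\rho(\delta)\le\Lambda$.*

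The proof of (a) and (b) separates each hypothesis from the others and discards the most expensive separation. This idea comes from the isolating cut method of Dahlhaus et al. [5]. Normalized envelopes also appear in [1, 3].

*Proof.* For (a), let $u_j$ minimize $h_j$. For (b), let $u\in C$ attain $\Lambda$. In both cases we may take $u_j=1$ whenever $w_j=0$, and then at most $s$ of the numbers $h_j(u_j)$ are nonzero. Let $h_n(u_n)$ be the largest of them. Write $\xi_j=\xi_{j,u_j}$ and define
$$a_j=\frac{\xi_j}{\max\{1,\sum_{i\ne n}\xi_i\}}\quad(j\ne n),\qquad a_n=\max\Big\{0,\ 1-\sum_{i\ne n}\xi_i\Big\}.$$
These functions have sum 1. For $j\ne n$ we have $\hat a_j(k)\le\varphi_{kj}(u_j)$. For $k\ne n$ we have $a_n\le1-\xi_k$, so $\hat a_n(k)\le u_k$ by (3.1).

Take $g_j$ and $T$ from Proposition 2.1, and put $p_k(j)=g_j(k)/T(k)$ and $\delta(j)=j$. As $T\ge1$, we have $p_k\ge b_{ki}p_i/T(k)$ and
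$$\rho(\delta)\le\sum_kw_k\sum_{j\ne k}\hat a_j(k)\le\sum_{j\ne n}h_j(u_j)\le\Big(1-\frac1s\Big)\sum_jh_j(u_j). \tag{3.5}$$

If $T(k)>1$, then (2.2) yields
$$T(k)\le\sum_j\sum_{l\ne k}b_{kl}a_j(l)=r_k.$$
Under the assumption of (a) it follows that $T=1$, and (3.5) and (3.3) prove (a).

In (b), if $T(k)>1$, then (2.2) for $j=n$ and (3.2) also give
$$T(k)\le\sum_{j\ne n}\varphi_{kj}(u_j)+\beta_k\le1+\beta_k.$$
Thus $T(k)\le\kappa_k$. The last sum in (3.5) is at most $2\Lambda$ by (3.4), which proves (b).

For (c), put $f_j(k)=\varphi_{kj}(u_j)$ and $F=\sum_{j=1}^mf_j\le1$, and let $f_0$ be the envelope of $1-F$. Since $F\ge\xi_{k,u_k}$, (3.1) gives $1-F(k)\le f_0(k)\le u_k$. Consequently
$$N_k=\sum_{0\le j\le m,\ j\ne k}f_j(k)=u_k+F(k)-1+f_0(k)$$
lies between $u_k$ and $2u_k$. Choose $c_k\in[\frac12,1]$ with $c_kN_k=u_k$. On $\{0,1,\dots,m\}$ define the probability densities
$$p_k(k)=1-u_k,\qquad p_k(j)=c_kf_j(k)\quad(j\ne k).$$
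Then $f_j(k)/2\le p_k(j)\le f_j(k)$ for all $j$, so that
$$p_k(j)\ge b_{ki}f_j(i)/2\ge b_{ki}p_i(j)/2.$$
Any rule with $\delta(j)=j$ for $j\ge1$ has the required errors. □

The factor $2-2/s$ in (a) and (b) is optimal for each $s\ge2$. Take as indices the residues modulo $s$, with the uniform prior, and one more index $*$ of prior probability zero. For $0<b<1/3$ let
$$b_{i,i+t}=b^t\quad(0\le t<s),\qquad b_{i*}=b,\qquad b_{*i}=0.$$
Then (1.2) holds and all $r_k\le1$. For a residue $j$ we have $\varphi_{kj}(b)=(1-b)b_{kj}$. Hence the vector with $u_i=b$ and $u_*=1$ belongs to $C$, and $\Lambda\le b$. On the other hand, the errors of any rule satisfy
$$u_i\ge b(1-u_{i+1})+b\,P_*(\delta\notin\{i,i+1\}).$$
Summing over $i$ gives $R\ge(2-2/s)\,b/(1+b)$, and we let $b\to0$. The case $s=3$ also shows that the identity $R=\Lambda$ does not extend to $m=4$.

The relaxations in (b) and (c) are optimal too. Fix $0<\beta<1$ and integers $N\ge2$, $n\ge1/\beta$. Take disjoint groups $I_1,\dots,I_N$ of $n$ indices each, whose union carries the uniform prior, and further indices $k_1,\dots,k_N,*$. Let the only nonzero off-diagonal entries be
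$$b_{k_\nu i}=1/n\quad(i\in I_\nu),\qquad b_{k_\nu*}=\beta.$$
Then $r_{k_\nu}=\kappa_{k_\nu}=1+\beta$. The vector equal to 0 on the groups and to 1 elsewhere lies in $C$, so $\Lambda=0$.

Suppose that a family with $p_k\ge b_{ki}p_i/\kappa$ admits a rule with $\rho(\delta)=0$. Choose $\nu$ with $P_*(\delta\in I_\nu)\le1/N$. Then
$$1=P_{k_\nu}(\delta\in I_\nu)+P_{k_\nu}(\delta\notin I_\nu)\ge\frac{1+\beta(1-1/N)}{\kappa}.$$
Letting $N\to\infty$ shows that the value $1+\beta$ given by (b) cannot be lowered. Letting also $\beta\to1$ shows the same for the factor 2 in (c). Taking $\kappa=1$ shows that $R>0=\Lambda$. So if the threshold 1 in (a) is raised at all, no inequality $R\le c\Lambda$ with finite $c$ remains true.

For symmetric matrices, dominance can be replaced either by an arbitrarily small change of exponent or by a condition on well-separated sets of indices. Write $B^{(\alpha)}=(b_{ik}^\alpha)$. This matrix again satisfies (1.2).

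**Theorem 3.3.** *Let $B$ be symmetric and let $w$ be any prior.*

(a) *For every $\varepsilon>0$,*
$$R(B^{(1+\varepsilon)},w)\le2^{3+8/\varepsilon}\,\Lambda(B,w).$$

(b) *Let $0<\theta<1$. Suppose that every nonempty set $A$ with $b_{ll'}<\theta$ for all distinct $l,l'\in A$ satisfies*
$$\sum_{l\in A}b_{kl}-\max_{l\in A}b_{kl}\le\tfrac18\quad\text{for all }k. \tag{3.6}$$
*Then $H/2\le R(B,w)\le4H/\theta$.*

*Proof.* Given $u\in[0,1]^m$ and $\theta\in(0,1)$, define $v$ by (3.4) and put
$$A_j=\{l:\theta b_{jl}>2v_j\}.$$
Let $f_j$ and $g_j$ be the envelopes of the indicators of $A_j$ and of its complement. On $A_j$ we have $\xi_{j,u_j}\ge\frac12$, so $f_j(k)\le2\varphi_{kj}(u_j)$. This and the definition of $A_j$ give
$$\sum_{i\ne j}f_i(j)\le2v_j,\qquad g_j(j)\le2v_j/\theta. \tag{3.7}$$
If $l\in A_j$, $l'\in A_i$, and $i\ne j$, then
$$b_{jl}b_{ll'}\le b_{jl'}\le f_i(j)\le2v_j<\theta b_{jl}.$$
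Hence $b_{ll'}<\theta$. In particular, the sets $A_j$ are disjoint.

For (b), let $u_j$ minimize $h_j$. Given $k$, choose from each nonempty $A_j$ a point $l$ with $b_{kl}=f_j(k)$. Condition (3.6) for these points is (2.3). By Proposition 2.2 and (3.7), there is a partition with $1-q_j(j)\le4v_j/\theta$. Since $\langle w,v\rangle=H$, this and (3.3) prove (b).

For (a), let $u\in C$ attain $\Lambda$ and take $\theta=2^{-8/\varepsilon}$. Then $\sum_jf_j\le2$. By symmetry $b_{kl}b_{kl'}\le b_{ll'}$, so $f_i(k)f_j(k)\le\theta$ for $i\ne j$. Thus all the numbers $f_j(k)$ except possibly the largest are at most $\sqrt\theta$.

With respect to $B^{(1+\varepsilon)}$, the envelopes are $f_j^{1+\varepsilon}\le f_j$ and $g_j^{1+\varepsilon}\le g_j$. For them the left side of (2.3) is at most $2\theta^{\varepsilon/2}=1/8$. Proposition 2.2, applied to that matrix, gives a partition with
$$1-q_j(j)\le4v_j/\theta\le8u_j/\theta.\qquad\square$$

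The constant in (a) must grow exponentially in $1/\varepsilon$. Consider a tree whose center $*$ is joined to $k_1$ and $k_2$ by edges of weight $\frac12$. Join each $k_\nu$ to a set $I_\nu$ of $n\ge2$ leaves by edges of weight $\gamma=4/(5n)$. Let $b_{ik}$ be the product of the weights on the path from $i$ to $k$, and let the prior be uniform on the leaves.

The sum of $b_{kj}$ over the leaves $j$ equals 1 at $k_\nu$, equals $4/5$ at $*$, and is at most $1+\gamma$ at a leaf. Also $\varphi_{kj}(\gamma)=(1-\gamma)b_{kj}$ for every leaf $j$. So the vector equal to $\gamma$ on the leaves and to 1 elsewhere belongs to $C$, and $\Lambda\le\gamma$.

For $\varepsilon\ge0$, any rule for a family with constants $B^{(1+\varepsilon)}$ satisfies
$$1=P_{k_\nu}(\delta\in I_\nu)+P_{k_\nu}(\delta\notin I_\nu)\ge\gamma^\varepsilon\Big[\gamma\sum_{i\in I_\nu}P_i(\delta=i)+\tfrac12P_*(\delta\notin I_\nu)\Big].$$
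Averaging over $\nu$ gives $\gamma^{-\varepsilon}\ge\frac45(1-\rho(\delta))+\frac14$. Thus $\rho(\delta)\ge1/20$ whenever $\gamma^{-\varepsilon}\le1.01$. As $\varepsilon\to0$, the constant in (a) is therefore at least of order $1.01^{1/\varepsilon}$. The case $\varepsilon=0$ shows that $R/\Lambda$ is unbounded over symmetric matrices.

As an application of (b), let $B$ be the matrix of largest constants for any finite family of Cauchy distributions with unit scale. By the formula in [8], two locations at distance $\Delta>0$ give the entry
$$b=\Big(\frac\Delta2+\sqrt{1+\frac{\Delta^2}4}\,\Big)^{-2},\qquad(1+\Delta)^{-2}\le b\le\Delta^{-2}.$$
Take $\theta=1/81$. The locations in a set $A$ as in (b) are then more than 8 apart, so the $n$th nearest of them to any point is at distance at least $4(n-1)$. The left side of (3.6) is thus at most $\pi^2/96<1/8$. Consequently, for these matrices the best possible bound satisfies
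$$H/2\le R(B,w)\le324\,H,$$
whatever the number of hypotheses, their spacing, and the prior.
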